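# A short proof of practical stability for efficient data-driven predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsalti, Barkey, Lopez and Müller showed that their robust and efficient data-driven predictive control (eDDPC) scheme is recursively feasible and practically exponentially stable. We give a short, self-contained proof of this theorem, with the same Lyapunov function and the same regions of attraction. As in the original, the system is linear and controllable, the data are persistently exciting, the output noise is small, only the inputs are constrained, the horizon is at least twice the system order, and the kernel matrix defining the predictor is nondegenerate. The proof compares optimal costs rather than optimal inputs. It needs no constraint qualification, no auxiliary optimization problem, and no convexity or boundedness of the input set. It also covers a larger range of regularization exponents.

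**Keywords:** data-driven predictive control, practical stability, behavioral approach, uncertainty quantification.

## 1 Introduction

Data-driven predictive control (DDPC) replaces the model of a linear time-invariant system by a subspace of trajectories computed from measurements, usually through the fundamental lemma [2]. The eDDPC scheme of [1] builds this subspace from the left kernel of a shallow Hankel matrix, following [3], so the amount of data it needs does not grow with the horizon. The main theorem of [1] states that the resulting closed loop is practically exponentially stable under bounded measurement noise.

There are two established ways to prove such results. The analysis of [4] uses the optimal cost of the noisy problem in the Lyapunov function, for a scheme with an additional constraint on the slack variable. The shorter analysis of [5], which [1] adapts, uses the nominal optimal cost. It first shows that the noisy and nominal optimal inputs are close. This takes two auxiliary optimization problems, strong convexity, and sensitivity theory for quadratic programs under the linear independence constraint qualification (LICQ). A separate robustness result for the nominal controller then finishes the proof. Relaxing LICQ is listed in [5] as a question for further research. The recent treatment of general terminal ingredients in [6] also relies on continuity of the optimal solution, obtained through an auxiliary problem.

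*Contributions:* We show that the comparison of optimal inputs can be omitted entirely. The nominal solution gives a candidate for the noisy problem. The noisy solution, after a small linear correction, gives a candidate for the *next* nominal problem. The two resulting cost inequalities already imply the Lyapunov decrease. This proves the theorem of [1] without LICQ, for any closed input set with the origin in its interior, and with the condition $\mu_\beta+\mu_\sigma<2$ on the regularization exponents relaxed to $\mu_\sigma<2$. We also reprove the subspace error bound of [1], which the stability proof needs, in a few lines and with a smaller constant. No result of [1], [3] or [5] is used.

Several ingredients are borrowed. The Lyapunov function and the idea of shifting a plan and repairing it by a deadbeat input come from [4, 5]. The first candidate solution appears in [5] and [1]. Lemma 1 is an elementary instance of an error bound in the sense of Hoffman [7]. The subspace estimate follows the route of [1], from the Hankel matrix to its left kernel to the predictor. It uses a residual argument in the manner of Wedin [8] and the classical Procrustes alignment, as in [9, Lem. 3]. The new step is the direct passage from the noisy solution to the next nominal problem.

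Section 2 collects background, and Section 3 treats the nominal problem. Section 4 bounds the error of the predictor. Section 5 states the main theorem, and Section 6 concludes. The proofs are in Appendices A–C.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_W^2=x^\top Wx$. A matrix $M$ has singular values $s_1(M)\ge s_2(M)\ge\cdots$ and pseudoinverse $M^\dagger$. The orthogonal projector onto a subspace $\mathcal X$ is $\Pi_{\mathcal X}$. Sequences are identified with stacked vectors, and $w_{[a,b]}=(w_a,\dots,w_b)$. For $w$ of length $T$, the Hankel matrix $\mathscr H_d(w)$ has columns $w_{[j,j+d-1]}$, $0\le j\le T-d$.

## 2 Preliminaries

### 2.1 Subspace perturbations

Let $\mathcal X,\mathcal Y$ be subspaces of the same dimension $k$, with principal angles $\Theta$. Put $g(\mathcal X,\mathcal Y)=\|\sin\Theta\|_F$. The cosines of the angles are the $k$ largest singular values of $\Pi_{\mathcal X}\Pi_{\mathcal Y}$, so

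$$
g(\mathcal X,\mathcal Y)^2=k-\operatorname{tr}(\Pi_{\mathcal X}\Pi_{\mathcal Y})=\|(I-\Pi_{\mathcal Y})\Pi_{\mathcal X}\|_F^2 . \tag{1}
$$

Hence $g$ is symmetric, and every vector $x$ in either subspace lies within $g\|x\|$ of the other. We also use Weyl's inequality $|s_i(M+E)-s_i(M)|\le\|E\|$.

### 2.2 Behaviors

The system $\mathscr B$ has $m$ inputs, $p$ outputs, order $n\ge1$ and lag $\ell$, so that $\ell\le n\le p\ell$. Samples are written $w_k=(u_k,y_k)\in\mathbb R^q$, where $q=m+p$. The trajectories of length $k\ge\ell$ form a subspace $\mathscr B|_k$ of dimension $mk+n$.

We assume that $\mathscr B$ is controllable and fix a minimal realization. Two standard facts follow.

- By observability, the states along a trajectory of length $n$, including the final state, are linear functions of that trajectory.
- By controllability, we can fix a linear map that assigns to each state an input of length $n$ steering it to zero. We call this the *deadbeat input*.

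An input $u$ is persistently exciting (PE) of order $k$ if $\mathscr H_k(u)$ has full row rank. The fundamental lemma [2, Th. 1] states that if $\mathscr B$ is controllable and the input of $w\in\mathscr B|_T$ is PE of order $d+n$, then $\operatorname{im}\mathscr H_d(w)=\mathscr B|_d$.

## 3 Nominal eDDPC scheme

As in the stability analysis of [1], the set point is the origin and the outputs are unconstrained. Fix a horizon $L\ge2n$, a weight $W\succ0$, and a closed input set $\mathbb U$ with $0\in\operatorname{int}\mathbb U$. Put $N=L+n$.

A *plan* is a vector $v=(v_{-n},\dots,v_{L-1})\in\mathbb R^{qN}$, with cost

$$J(v)=\sum_{k=0}^{L-1}\|v_k\|_W^2.$$

It is *admissible* if $v_{[L-n,L-1]}=0$ and the inputs of $v_0,\dots,v_{L-1}$ lie in $\mathbb U$. For $\xi\in\mathscr B|_n$, the nominal problem is

$$
J_L^*(\xi)=\min\{J(v):\ v\in\mathscr B|_N,\ \ v_{[-n,-1]}=\xi,\ \ v\text{ admissible}\}, \tag{2}
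$$

with $J_L^*(\xi)=\infty$ if it is infeasible. A feasible problem attains its minimum, because the feasible set is closed and $J$ is coercive on it.

Let $w^{\rm on}$ be the true closed-loop trajectory and put $\xi_t=w^{\rm on}_{[t-n,t-1]}$. Fix any $X\succ0$ and $c>0$ such that, along all trajectories,

$$
\|\xi_{t+1}\|_X^2-\|\xi_t\|_X^2\le-\tfrac12\|\xi_t\|^2+c\|w^{\rm on}_t\|_W^2 . \tag{3}
$$

The last norm is weighted by $W$, as in [5] and [1, App. C.2]. One valid choice is $X=\operatorname{diag}(I_q,2I_q,\dots,nI_q)$ and $c=n/\lambda_{\min}(W)$, since the left side then equals $n\|w_t^{\rm on}\|^2-\|\xi_t\|^2$. The Lyapunov function of [1] is

$$
V(\xi)=J_L^*(\xi)+\tfrac1c\|\xi\|_X^2 .
$$

The following lemma turns an approximate trajectory into an exact one that can be continued by zeros.

**Lemma 1.** *Let $\xi\in\mathscr B|_n$, and let $v$ be a plan with $v_{[L-n,L-1]}=0$. Let $z\in\mathscr B|_N$ be the trajectory that starts with $z_{[-n,-1]}=\xi$, uses the inputs of $v$ at times $0,\dots,L-n-1$, and then uses the deadbeat input. Then*

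$$
\|z-v\|\le K\big(\|v_{[-n,-1]}-\xi\|+\operatorname{dist}(v,\mathscr B|_N)\big),
$$

*where $K$ does not depend on $\xi$ or $v$.*

*Proof.* See Appendix A.

## 4 Uncertainty quantification

Fix offline data $w\in\mathscr B|_T$ and a depth $d$ with $\ell+1\le d\le L$.

**Assumption 1.** The measured offline data $\tilde w$ and online data $\tilde w^{\rm on}$ have exact inputs. Each entry of their outputs has an error of at most $\bar\varepsilon>0$.

Write $H=\mathscr H_d(w)$, $\tilde H=\mathscr H_d(\tilde w)$ and $r=md+n$. The predictor of [1] is built in three steps.

1. Truncate the singular value decomposition (SVD) of $\tilde H$ to rank $r$. Let the rows of $\hat R\in\mathbb R^{(pd-n)\times qd}$ be an orthonormal basis of the left kernel of the result.
2. Define $\hat\Gamma\in\mathbb R^{(pN-n)\times qN}$ as the matrix that applies $\hat R$ to the first length-$d$ window of a plan, and the first $p$ rows of $\hat R$ to each of the other $N-d$ windows.
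3. Let the columns of $\hat P$ be an orthonormal basis of $\hat{\mathscr B}:=\ker\hat\Gamma$.

For the analysis, suppose $\operatorname{rank}H=r$. Let the rows of $R$ be an orthonormal basis of the left kernel of $H$, rotated so that $\hat RR^\top$ is symmetric positive semidefinite. The polar decomposition provides such a rotation, and this is the alignment used in [1, Apps. A, B]. Build $\Gamma$ from $R$ as in step 2.

**Theorem 2.** *Let Assumption 1 hold, and let $\operatorname{rank}\tilde H\ge\operatorname{rank}H=r$. Put*

$$\delta_1=s_{pN-n}(\hat\Gamma),\qquad \delta_2=s_r(\tilde H),\qquad C_0=\sqrt{2pd(N-d+1)(T-d+1)}.$$

*Then*

$$
\|\hat\Gamma-\Gamma\|_F\le C_0\bar\varepsilon/\delta_2 . \tag{4}
$$

*If $\delta_1>0$, then $\dim\hat{\mathscr B}=\dim\mathscr B|_N$ and*

$$
g(\hat{\mathscr B},\mathscr B|_N)\le \frac{C_0}{\delta_1\delta_2}\,\bar\varepsilon . \tag{5}
$$

*Proof.* See Appendix B.

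Inequality (5) is the bound of [1, Sec. 4], with the constant divided by $\sqrt{32q(pd-n)/p}$.

The stability theorem of [1] assumes a signal-to-noise inequality in which $s_{pN-n}(\Gamma)$ appears as a denominator. Its proof treats this singular value as a fixed positive constant, on which the noise threshold and the noise gain depend. We state this part of the hypothesis explicitly, as a lower bound, because $R$ may vary with the noise.

**Assumption 2.** $s_{pN-n}(\Gamma)\ge\gamma$ for a fixed $\gamma>0$.

**Corollary 3.** *Let $\operatorname{rank}H=r$, let Assumptions 1 and 2 hold, and let $C_0\bar\varepsilon\le s_r(H)\min\{1/2,\gamma/4\}$. Then $\dim\hat{\mathscr B}=\dim\mathscr B|_N$ and*

$$
g(\hat{\mathscr B},\mathscr B|_N)\le\frac{4C_0}{\gamma\,s_r(H)}\,\bar\varepsilon .
$$

*Proof.* Since $\|\tilde H-H\|\le C_0\bar\varepsilon$, Weyl's inequality gives $\delta_2\ge s_r(H)/2$. Then (4) and Weyl's inequality give $\delta_1\ge\gamma/2$. Now apply (5). ∎

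**Remark 4.** Assumption 2 concerns only the choice of basis, and for small $\bar\varepsilon$ it can always be enforced. Use a QR factorization to rotate $\hat R$ so that its last $p$ columns vanish below a $p\times p$ block $Z$. The last $p$ columns of $R$ are independent, because a trajectory of length $d\ge\ell+1$ cannot be nonzero in its last output alone. Their singular values do not depend on the orthonormal basis, so (4) bounds $\|Z^{-1}\|$ uniformly for small $\bar\varepsilon$.

The matrix $\hat\Gamma$ is block lower triangular with diagonal blocks $\hat R,[\,*\ \ Z\,],\dots,[\,*\ \ Z\,]$. Forward substitution therefore gives it a uniformly bounded right inverse. By (4), Assumption 2 then holds with a $\gamma$ independent of the noise. This remark is not used below.

## 5 Robust eDDPC

### 5.1 Robust scheme

At each time $t=0,n,2n,\dots$, the controller of [1] solves

$$
\begin{aligned}
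\min_{v,\beta,\sigma}\quad & J(v)+\lambda_\beta\bar\varepsilon^{\mu_\beta}\|\beta\|^2+\lambda_\sigma\bar\varepsilon^{-\mu_\sigma}\|\sigma\|^2\\
\text{s.t.}\quad & v+\sigma=\hat P\beta,\qquad v_{[-n,-1]}=\tilde w^{\rm on}_{[t-n,t-1]},\qquad v\text{ admissible},
\end{aligned} \tag{6}
$$

where $\lambda_\beta,\lambda_\sigma,\mu_\beta,\mu_\sigma>0$. It then applies the inputs of $v_0,\dots,v_{n-1}$.

Problem (6) is always feasible: take $v_{[0,L-1]}=0$, $\beta=0$ and $\sigma=-v$. Its minimum is attained by coercivity. If there are several minimizers, any one may be used. The nontrivial part of recursive feasibility is that (2) stays feasible, so that $V$ stays finite.

### 5.2 Stability guarantees

**Theorem 5.** *Let $\mathscr B$ be controllable, and let the offline input be PE of order $d+n$, where $d\ge\ell+1$. Let $L\ge\max\{2n,d\}$, let $\mathbb U$ be closed with $0\in\operatorname{int}\mathbb U$, and let $\mu_\sigma<2$. Put*

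$$\nu=\min\{\mu_\beta,\ \mu_\sigma/2,\ 2-\mu_\sigma\}>0.$$

*For all $\overline V,\gamma>0$ there exist $\varepsilon^*,c_{V_1},c_{V_2},c_\phi>0$ and $c_{V_3}\in(0,1)$ with the following property. Suppose that Assumptions 1 and 2 hold with $\bar\varepsilon\le\varepsilon^*$, and that $V(\xi_0)\le\overline V$. Then, at every time $t=0,n,2n,\dots$ of the closed loop, Problems (2) and (6) are feasible, $V(\xi_t)\le\overline V$, and*

$$
c_{V_1}\|\xi_t\|^2\le V(\xi_t)\le c_{V_2}\|\xi_t\|^2, \tag{7}
$$

$$
V(\xi_{t+n})\le c_{V_3}V(\xi_t)+c_\phi\bar\varepsilon^{\,\nu}. \tag{8}
$$

*Proof.* See Appendix C.

This contains the theorem of [1, Sec. 5.3], with the $\mathcal K_\infty$ function $\phi(\bar\varepsilon)=c_\phi\bar\varepsilon^{\,\nu}$. Indeed, a compact polytope is closed, and $\mu_\beta+\mu_\sigma<2$ implies $\mu_\sigma<2$. Iterating (8) and using (7) gives practical exponential stability in the usual form:

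$$
c_{V_1}\|\xi_{in}\|^2\le c_{V_3}^{\,i}\,c_{V_2}\|\xi_0\|^2+\frac{c_\phi\bar\varepsilon^{\,\nu}}{1-c_{V_3}},\qquad i\ge0 .
$$

## 6 Conclusions

The stability of robust eDDPC follows from two candidate solutions, one linear correction, and the fact that the estimated behavior is within $O(\bar\varepsilon)$ of the true one. The argument does not bound the distance between the noisy and nominal optimal inputs, which [1] and [5] obtain as an intermediate result. Omitting that bound is what removes LICQ and convexity. As in [1], the constants depend on the unknown system, and output constraints and structured low-rank approximation are not covered.

## References

[1] M. Alsalti, M. Barkey, V. G. Lopez, and M. A. Müller, "Robust and efficient data-driven predictive control," *Automatica*, 2026, doi:10.1016/j.automatica.2026.113108.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, pp. 325–329, 2005.

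[3] M. Alsalti, I. Markovsky, V. G. Lopez, and M. A. Müller, "Data-based system representations from irregularly measured data," *IEEE Trans. Automatic Control*, vol. 70, pp. 143–158, 2025.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Automatic Control*, vol. 66, pp. 1702–1717, 2021.

[5] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Stability in data-driven MPC: an inherent robustness perspective," in *Proc. IEEE Conf. Decision and Control*, 2022, arXiv:2205.11859.

[6] Z. Yang, N. Bai, P. Wang, and L. Shi, "A unified framework for robust data-driven model predictive control with terminal ingredients," arXiv:2610.04900, 2026.

[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[8] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

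[9] D. Jin and J. Coulson, "On the sensitivity of the subspace predictor to behavioral perturbations," arXiv:2603.17256, 2026.

## Appendix A. Proof of Lemma 1

The pairs $(\xi,v)$ in the lemma form a finite-dimensional vector space. On this space, both

$$
F(\xi,v)=z-v\qquad\text{and}\qquad G(\xi,v)=\big(v_{[-n,-1]}-\xi,\ (I-\Pi_{\mathscr B|_N})v\big)
$$

are linear. Suppose $G(\xi,v)=0$. Then $v$ is a trajectory starting with $\xi$, so it agrees with $z$ through time $L-n-1$. Its last $n$ samples vanish, so its state at time $L-n$ is zero. The deadbeat input is therefore zero, and $z=v$.

Thus $\ker G\subseteq\ker F$, which means $F=FG^\dagger G$. Take $K=\|FG^\dagger\|$. ∎

## Appendix B. Proof of Theorem 2

The matrix $E=\tilde H-H$ satisfies $\|E\|_F^2\le pd(T-d+1)\bar\varepsilon^2$. Let $USQ^\top$ be the rank-$r$ truncated SVD of $\tilde H$. Since $\tilde HQ=US$ and $RH=0$, we have $RU=REQS^{-1}$. Hence

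$$\|RU\|_F\le\|E\|_F/\delta_2.$$

The matrix $M=\hat RR^\top$ is symmetric with eigenvalues in $[0,1]$, and $UU^\top=I-\hat R^\top\hat R$. Therefore

$$
\|\hat R-R\|_F^2=2\operatorname{tr}(I-M)\le2\operatorname{tr}(I-M^2)=2\|RU\|_F^2 .
$$

Each of the $N-d+1$ block rows of $\hat\Gamma-\Gamma$ consists of rows of $\hat R-R$ padded with zeros. This proves (4).

Now let $\delta_1>0$. Then $\hat\Gamma$ has full row rank, so $\dim\hat{\mathscr B}=qN-(pN-n)=mN+n=\dim\mathscr B|_N$. The inclusion $\operatorname{im}H\subseteq\mathscr B|_d$ is an equality, since both spaces have dimension $r$. Hence $R$ annihilates every length-$d$ window of a trajectory, and $\Gamma\,\Pi_{\mathscr B|_N}=0$. Using $I-\Pi_{\hat{\mathscr B}}=\hat\Gamma^\dagger\hat\Gamma$ in (1), we obtain

$$
g(\hat{\mathscr B},\mathscr B|_N)=\|\hat\Gamma^\dagger(\hat\Gamma-\Gamma)\Pi_{\mathscr B|_N}\|_F\le\|\hat\Gamma-\Gamma\|_F/\delta_1 .
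$$

With (4), this proves (5). ∎

## Appendix C. Proof of Theorem 5

The constants in $O(\cdot)$ may depend on the system, the noise-free data, the design parameters, $X$, $c$, $\gamma$ and $\overline V$. They do not depend on $\bar\varepsilon$, the noise, the time or the state.

By the fundamental lemma, $\operatorname{rank}H=r$. Take $\varepsilon^*\le1$ small enough for Corollary 3, so that

$$
g(\hat{\mathscr B},\mathscr B|_N)=O(\bar\varepsilon). \tag{9}
$$

Suppose that $V(\xi_t)\le\overline V$ at a time $t\in\{0,n,2n,\dots\}$. We prove (7), (8) and $V(\xi_{t+n})\le\overline V$. The theorem then follows by induction.

### C.1 Quadratic bounds

The lower bound in (7) holds with $c_{V_1}=\lambda_{\min}(X)/c$.

For the upper bound, continue $\xi_t$ by the deadbeat input and then by zeros. The resulting plan is a trajectory, depends linearly on $\xi_t$, and vanishes from time $n\le L-n$ onward. Since $0\in\operatorname{int}\mathbb U$, there is a fixed $\rho>0$ such that this plan is admissible whenever $\|\xi_t\|\le\rho$. In that case $V(\xi_t)=O(\|\xi_t\|^2)$. Otherwise $V(\xi_t)\le\overline V\le\overline V\rho^{-2}\|\xi_t\|^2$. This proves (7), and we may take $c_{V_2}\ge1/c$.

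### C.2 From the nominal problem to the robust problem

Let $\bar w$ solve (2) at $\xi_t$. Since $V(\xi_t)\le\overline V$ and $W,X\succ0$, we have $\|\bar w\|=O(1)$.

Let $v'$ be $\bar w$ with its first $n$ samples replaced by the measured ones. Put $\beta'=\hat P^\top\bar w$ and $\sigma'=\hat P\beta'-v'$. This triple is feasible for (6). It satisfies $J(v')=J_L^*(\xi_t)$ and $\|\beta'\|=O(1)$. By (9),

$$\|\sigma'\|\le\operatorname{dist}(\bar w,\hat{\mathscr B})+\|\bar w-v'\|=O(\bar\varepsilon).$$

Hence every minimizer $(v,\beta,\sigma)$ of (6) satisfies

$$
J(v)+\lambda_\sigma\bar\varepsilon^{-\mu_\sigma}\|\sigma\|^2\le J_L^*(\xi_t)+O(\bar\varepsilon^{\mu_\beta}+\bar\varepsilon^{2-\mu_\sigma}). \tag{10}
$$

### C.3 From the robust problem to the next nominal problem

Put $\eta=\bar\varepsilon^{\mu_\sigma/2}$, so that $\bar\varepsilon\le\eta\le1$. The right side of (10) is $O(1)$, and $\|v_{[-n,-1]}-\xi_t\|=O(\bar\varepsilon)$. Thus $\|v\|=O(1)$ and $\|\sigma\|=O(\eta)$. Since $v+\sigma\in\hat{\mathscr B}$, (9) gives

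$$\operatorname{dist}(v,\mathscr B|_N)\le\|\sigma\|+O(\bar\varepsilon)\|v+\sigma\|=O(\eta).$$

Lemma 1, applied to $(\xi_t,v)$, now yields a trajectory $z$ with $\|z-v\|=O(\eta)$. As $J$ is quadratic and $v$ is bounded,

$$
J(z)=J(v)+O(\eta). \tag{11}
$$

The trajectory $z$ has three further properties.

- It starts with $\xi_t$ and, since $L-n\ge n$, uses the applied inputs at times $0,\dots,n-1$. So $z_{[0,n-1]}=w^{\rm on}_{[t,t+n-1]}=\xi_{t+n}$.
- Its inputs at times $0,\dots,L-n-1$ are those of $v$ and lie in $\mathbb U$. Its last $n$ inputs are $O(\eta)$, because $v$ vanishes there. They also lie in $\mathbb U$ if $\varepsilon^*$ is small enough.
- Its final state is zero, so it can be continued by $n$ zero samples.

Consequently, the shifted plan $(z_0,\dots,z_{L-1},0,\dots,0)$ is feasible for (2) at $\xi_{t+n}$. Together with (10) and (11), this gives a fixed $c_\phi>0$ such that

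$$
J_L^*(\xi_{t+n})+\sum_{k=0}^{n-1}\|w^{\rm on}_{t+k}\|_W^2\ \le\ J(z)\ \le\ J_L^*(\xi_t)+c_\phi\bar\varepsilon^{\,\nu}. \tag{12}
$$

### C.4 Decrease and invariance

Sum (3) over the times $t,\dots,t+n-1$, divide by $c$, and add (12). The stage costs cancel. Keeping only the first negative term and using (7), we get

$$
V(\xi_{t+n})\le V(\xi_t)-\frac{\|\xi_t\|^2}{2c}+c_\phi\bar\varepsilon^{\,\nu}\le\Big(1-\frac1{2c\,c_{V_2}}\Big)V(\xi_t)+c_\phi\bar\varepsilon^{\,\nu}.
$$

This is (8), with $c_{V_3}=1-1/(2c\,c_{V_2})\in[\tfrac12,1)$. Finally, decrease $\varepsilon^*$ so that $c_\phi(\varepsilon^*)^\nu\le(1-c_{V_3})\overline V$. Then $V(\xi_{t+n})\le\overline V$, which closes the induction. ∎
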